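# Critical Growth of the Control Potential in an Inertial Gradient-Like System with a Fast Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space of dimension $n\in\{2,3,\dots,\infty\}$. We consider the system

$$(S)\quad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,\qquad\gamma>0,$$

where $\Phi$ is convex and attains its minimum, $U$ is bounded from below, both gradients are Lipschitz continuous on bounded sets, and $\epsilon\ge0$ is $\mathcal C^1$, nonincreasing, and integrable. Cabot (Ref. 1) proved that the trajectories are bounded, hence weakly convergent, when $\nabla U$ grows at most linearly. We determine how far this condition can be relaxed. For a nondecreasing function $\ell\geq1$, the bound $|\nabla U(x)|\le(1+|x|)\ell(|x|)$ forces all trajectories of all such systems to be bounded if and only if

$$\int_1^{+\infty}\frac{dr}{r\,\ell(r)^{\theta}}=+\infty,\qquad \theta=\frac1{1+2^{2-n}},$$

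with $\theta=1$ in infinite dimension. In particular, the critical growth in $\mathbb R^n$ is $|x|(\log|x|)^{1+2^{2-n}}$. When the integral converges, we construct $\mathcal C^\infty$ data for which a trajectory escapes to infinity. The exponent comes from an inequality for paths through nested convex sets.

**Key Words.** Dissipative dynamical systems, heavy ball with friction, fast control, unbounded trajectories, nested convex sets.

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\Phi:H\to\mathbb R$ be a smooth convex function having a minimizer. By a theorem of Alvarez (Ref. 2), every solution of the heavy ball equation

$$(\mathrm{HBF})\quad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))=0$$

converges weakly to a minimizer of $\Phi$. Following Attouch and Czarnecki (Ref. 3), Cabot (Ref. 1) added a vanishing potential $\epsilon(t)U$, which gives the system (S). The control $\epsilon$ is called fast when it is integrable.

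One expects a fast control to leave the asymptotic behavior of (HBF) unchanged. Ref. 1 confirms this for bounded trajectories, without any convexity of $U$. It also shows that boundedness is automatic when $\Phi$ is coercive or when $|\nabla U(x)|\le A+B|x|$. This leaves two questions. Can a fast control drive a trajectory to infinity, although the energy decreases and both potentials are bounded from below? If so, how fast must $\nabla U$ grow?

Later work has treated convex secondary potentials (Ref. 4) and integrable forces that do not depend on the position (Ref. 5). To our knowledge, neither question has been answered. The natural improvement of Ref. 1 is to replace the Gronwall lemma by a nonlinear comparison in the manner of Bihari (Ref. 6). It permits $|\nabla U(x)|\le g(|x|)$ under the Osgood condition $\int^{\infty}dr/g(r)=\infty$, for instance $g(r)\sim r\log r$.

We prove that the Osgood condition is optimal in infinite dimension, and that it can be improved in every finite dimension $n\geq2$. The largest exponent $\beta$ for which the growth $|x|(\log|x|)^\beta$ guarantees boundedness is as follows.

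| $\dim H$ | $2$ | $3$ | $4$ | $n$ | $\infty$ |
|---|---|---|---|---|---|
| $\beta$ | $2$ | $3/2$ | $5/4$ | $1+2^{2-n}$ | $1$ |

The dimension enters for the following reason. Since $U$ is bounded from below, the work needed to overcome friction has to be drawn from $\Phi$, by crossing its sublevel sets inward. In $\mathbb R^n$, an escaping path can cross a nested family of convex sets only at angles which, on average, tend to zero. We find the exact summability exponent of these angles, which is $2^{n-2}$.

The closest geometric results known to us are the length bounds for curves that cross nested convex sets orthogonally, due to Manselli and Pucci (Ref. 7) and extended in Ref. 8. Sums of distances to nested convex sets also occur in online optimization (Ref. 9). Our examples use two classical devices: the packing of disjoint caps on a curved boundary (Ref. 10), and the construction of a smooth convex function as a series of one-dimensional ones (Ref. 11).

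Section 2 fixes the assumptions and recalls what we need from Ref. 1. Section 3 contains the main results, and Section 4 the two geometric statements behind them. All proofs are given in Section 5.

## 2. General Properties of (S)

Throughout, $\gamma>0$ is fixed. A triple $(\Phi,U,\epsilon)$ of $\mathcal C^1$ functions is called *admissible* if it satisfies:

- (H1) $\Phi:H\to\mathbb R$ is convex, $\operatorname{argmin}\Phi\ne\emptyset$, and $\nabla\Phi$ is Lipschitz continuous on bounded sets.
- (H2) $U:H\to\mathbb R$ is bounded from below, and $\nabla U$ is Lipschitz continuous on bounded sets.
- (H3) $\epsilon:\mathbb R_+\to\mathbb R_+$ is nonincreasing and $\int_0^{+\infty}\epsilon(t)dt<+\infty$.

These are the hypotheses of Ref. 1 for a fast control.

**Proposition 2.1.** See Ref. 1, Propositions 3.1, 4.2, and 4.3. Let $(\Phi,U,\epsilon)$ be admissible.

- (i) Each initial condition in $H\times H$ determines a unique solution $x$ of (S) on $\mathbb R_+$, and $\dot x\in L^\infty\cap L^2$.
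- (ii) If $x$ is bounded, it converges weakly to a point of $\operatorname{argmin}\Phi$.
- (iii) If $\nabla U$ grows at most linearly, then $x$ is bounded.

We normalize $\min\Phi=0$ and $U\ge0$. Along a trajectory, set

$$F=|\dot x|^2/2+\Phi(x),\qquad E=F+\epsilon U(x).$$

Then

$$\dot F=-\gamma|\dot x|^2-\epsilon\,\frac{d}{dt}U(x),\qquad \dot E\le0. \tag{1}$$

## 3. Critical Growth in the Case of a Fast Control

Let $\ell:\mathbb R_+\to[1,+\infty)$ be nondecreasing, and consider the growth condition

$$(G_\ell)\quad |\nabla U(x)|\le(1+|x|)\,\ell(|x|),\qquad\forall x\in H.$$

If $\dim H=n$ with $2\le n<\infty$, put

$$N=2^{n-2},\qquad\theta=N/(N+1).$$

If $\dim H=\infty$, put $\theta=1$.

**Theorem 3.1.** Assume that $\dim H\ge2$ and that

$$\int_1^{+\infty}\frac{dr}{r\,\ell(r)^\theta}=+\infty. \tag{2}$$

Then, for every admissible triple satisfying $(G_\ell)$, every trajectory of (S) is bounded and converges weakly to a minimizer of $\Phi$.

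**Theorem 3.2.** Assume that $\dim H\ge2$ and that (2) fails. Then there is an admissible triple of class $\mathcal C^\infty$, satisfying $(G_\ell)$ and with $\nabla\Phi$ globally Lipschitz continuous, such that (S) has a trajectory with $|x(t)|\to+\infty$.

Taking $\ell(r)=\log^\beta(e+r)$ gives the table of Section 1.

**Corollary 3.1.** Let $\beta\ge0$. The condition $|\nabla U(x)|\le(1+|x|)\log^\beta(e+|x|)$ guarantees the boundedness of all trajectories, for all admissible triples in $\mathbb R^n$, $n\ge2$, if and only if $\beta\le1+2^{2-n}$. In infinite dimension, it does so if and only if $\beta\le1$.

**Remark 3.1.** Theorem 3.2 shows that the boundedness assumption in Proposition 2.1(ii) cannot be removed, even for smooth data in the plane. The criterion (2) concerns the whole class (H3): the control in Theorem 3.2 is constructed along with the potentials, and a particular control may tolerate faster growth. We do not determine the threshold in dimension one.

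## 4. Paths through Nested Convex Sets

By a sequence of *blocks* $(J_k)_{k\ge k_0}$ we mean consecutive nonempty finite intervals of integers, so that $\min J_{k+1}=\max J_k+1$.

**Proposition 4.1.** Let $n\ge2$, and let $(K_i)$ be a nonincreasing sequence of closed convex subsets of $\mathbb R^n$ containing $0$. Let $z_i\in K_i$, and let $(J_k)$ be blocks such that $|z_i|\le2^k$ for $i\in J_k$. Define

$$h_k=\frac{\sum_{i\in J_k}\operatorname{dist}(z_i,K_{i+1})}{2^k+\sum_{i,\,i+1\in J_k}|z_{i+1}-z_i|}.$$

Then $\sum_kh_k^{N}<+\infty$, where $N=2^{n-2}$.

One may think of $h_k$ as the mean angle at which the path crosses the sets at scale $2^k$. The next statement supplies the paths used in Theorem 3.2, where it is applied with $d=n-1$.

**Proposition 4.2.** For each $d\ge1$, there is $B\ge1$ with the following property. For every integer $q\ge1$, with $P=q^{2^{d-1}}$, there are finite sequences $x_j,\nu_j\in\mathbb R^d$ and $\delta_j\in(0,1]$ such that:

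- (a) $|x_j|\le B$, $|\nu_j|\le B$, and the last coordinate of $\nu_j$ is $1$;
- (b) $\langle\nu_j,x_i-x_j\rangle\le-\delta_j$ whenever $i>j$;
- (c) $\sum_j|x_{j+1}-x_j|\le BP$ and $\sum_j\delta_j=P/q$.

Heuristically, doubling $|x|$ at the angle $h_k$ uses an amount of $\int\epsilon\,dt$ of order $1/(\ell(2^k)h_k)$. These amounts can be summable, subject to $\sum h_k^N<\infty$, exactly when

$$\sum_k\ell(2^k)^{-\theta}<+\infty. \tag{3}$$

Since $\ell$ is monotone, (3) is the negation of (2). We use it in this form below.

## 5. Proof of the Main Results

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the running indices.

### 5.1. Proof of Proposition 4.1

We first work with functions instead of sets. Give $\mathbb R^m$ the norm $\|y\|=\sum_p|y_p|$, and let $Q=[-1,1]^m$. Let $\mathcal A_m$ be the class of convex $1$-Lipschitz functions $g$ on $\mathbb R^m$ with $g(0)\le0$. The Fenchel conjugate $g^*$ of such a function is nonnegative and equals $+\infty$ outside $Q$.

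Consider functions $g_0\le\dots\le g_M$ in $\mathcal A_m$ and points $y_0,\dots,y_{M-1}$ with $\|y_j\|\le R$. Their *gain* is

$$\Gamma=\sum_{j<M}(g_{j+1}-g_j)(y_j).$$

Let $\Lambda\ge R$ be an upper bound for the length of the closed polygon $0,y_0,\dots,y_{M-1},0$. For any $\eta$-Lipschitz functions $e_0,\dots,e_M$, summation by parts gives

$$\sum_{j<M}(e_{j+1}-e_j)(y_j)\le e_M(0)-e_0(0)+\eta\Lambda. \tag{4}$$

For $1\le p\le m$ and $a\in[-1,1]$, define the *slice*

$$g_j^{p,a}(y')=\sup\{\langle\xi',y'\rangle-g_j^*(\xi):\ \xi\in Q,\ \xi_p=a\},$$

where a prime denotes deletion of the $p$th coordinate. The slices are nondecreasing in $j$ and upper semicontinuous in $a$. Each one either belongs to $\mathcal A_{m-1}$ or is identically $-\infty$. Let $\Gamma^{p,a}$ be the gain of the functions $\max(g_j^{p,a},-3R)$ along the points $y_j'$. By (4),

$$\Gamma^{p,a}\le4\Lambda,\qquad\text{and}\qquad\Gamma^{p,a}\le3R\ \text{ if }m=1. \tag{5}$$

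The following lemma removes one dimension at the cost of one square root.

**Lemma 5.1.** If $g_0(0)\ge-B$ with $0\le B\le R$, then

$$\Gamma\le B+2\Big(\Lambda\sum_{p=1}^m\int_{-1}^1\Gamma^{p,a}\,da\Big)^{1/2}.$$

In particular, $\Gamma\le6\sqrt{R\Lambda}$ when $m=1$.

**Proof.** Choose $\xi_0\in\partial g_0(0)$ and put $l(y)=\langle\xi_0,y\rangle-B$. Then $l\le g_j$, that is, $g_j^*(\xi_0)\le B$. Fix $\eta>0$ and $t\in[0,\eta]$. Let $Z$ be the compact set of points of $Q$ having at least one coordinate in $t+\eta\mathbb Z$, and define

$$T_j(y)=\max\Big\{l(y),\ \sup_{\xi\in Z}\big[\langle\xi,y\rangle-g_j^*(\xi)\big]\Big\}.$$

Thus $l\le T_j\le g_j$, and $e_j=g_j-T_j$ satisfies $0\le e_j(0)\le B$.

We claim that $e_j$ is $\eta$-Lipschitz. Let $y$ be a point where $g_j$ and $T_j$ are both differentiable, with gradients $\xi$ and $\zeta$. The concave function $\omega=\langle\cdot,y\rangle-g_j^*$ is maximal at $\xi$. The value $T_j(y)$ is attained by one of the affine functions defining it, whose slope must be $\zeta$. Hence $\omega(\zeta)\ge T_j(y)$.

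Suppose that $|\xi_p-\zeta_p|>\eta$ for some $p$. Then the open segment from $\xi$ to $\zeta$ contains a point $\hat\zeta\in Z$, and concavity gives $\omega(\hat\zeta)\ge T_j(y)$. So $\hat\zeta$ is a second subgradient of $T_j$ at $y$, which is impossible. All partial derivatives of $e_j$ are therefore at most $\eta$ in absolute value almost everywhere, and the claim follows.

For $\|y\|\le R$, we have $l(y)\ge-2R\ge ay_p-3R$. Consequently, $T_j(y)$ is the maximum of $l(y)$ and of the numbers

$$ay_p+\max(g_j^{p,a}(y'),-3R),\qquad 1\le p\le m,\quad a\in(t+\eta\mathbb Z)\cap[-1,1].$$

The increment of a maximum of nondecreasing sequences is at most the sum of their increments. Applying (4) to $e_j$, we obtain

$$\Gamma\le B+\eta\Lambda+\sum_p\ \sum_{a\in(t+\eta\mathbb Z)\cap[-1,1]}\Gamma^{p,a}.$$

The average of the last term over $t\in[0,\eta]$ is $\eta^{-1}\sum_p\int\Gamma^{p,a}da$. Optimizing in $\eta$ proves the first assertion. The second follows from (5). $\square$

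**Lemma 5.2.** Let $m\ge1$, and let $(J_k)_{k\ge k_0}$ be blocks. Let $(g_j)$ be a nondecreasing sequence in $\mathcal A_m$ with $g_j(0)\ge-2^{k_0}$, and let $\|y_j\|\le2^k$ for $j\in J_k$. Denote by $\Gamma_k$ the gain over $J_k$, and let $\Lambda_k\ge2^k$ bound the length of the corresponding closed polygon. Then

$$\sum_{k\geq k_0}(\Gamma_k/\Lambda_k)^{2^{m-1}}\le C_m,$$

where $C_m$ depends only on $m$.

**Proof.** By scaling, we may take $k_0=0$. We argue by induction on $m$.

*Case $m=1$.* Since $g_j$ is convex and $g_j(0)\le0$, the ratio $g_j(y)/y$ is nondecreasing in $y>0$, as well as in $j$. Hence the numbers

$$\pi_k=2^{-k}g_{\min J_k}(2^k)$$

form a nondecreasing sequence in $[-2,1]$.

We split $\Gamma_k$ according to the position of $y_j$. Lemma 5.1 can be applied to each part, because passing to a subsequence enlarges the remaining increments and shortens the polygon. The terms with $|y_j|\le2$ contribute at most $C\sqrt{\Lambda_k}\le C2^{-k/2}\Lambda_k$.

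Consider next the terms with $y_j\in I=[2^{s-1},2^s]$, where $2\le s\le k$, and put $\kappa=\pi_{k+1}-\pi_{s-2}$. For $\min J_k\le j\le\min J_{k+1}$, monotonicity of the ratios gives

$$-2^{s+1}\kappa\le g_j(y)-\pi_{k+1}y\le0,\qquad y\in[2^{s-2},2^{s+1}].$$

If $\kappa=0$, these terms vanish. Otherwise, by convexity, the functions $f_j(y)=(g_j(y)-\pi_{k+1}y)/(8\kappa)$ are $1$-Lipschitz on $I$. Extend them from $I$ to $\mathbb R$ by $\min_{w\in I}[f_j(w)+|y-w|]$, which preserves convexity and their order, and move the origin to $2^s$. Lemma 5.1, with $R=2^s$ and $\Lambda=3\Lambda_k$, bounds the contribution of $I$ by

$$C\kappa\sqrt{2^s\Lambda_k}\le C\,2^{(s-k)/2}(\pi_{k+1}-\pi_{s-2})\Lambda_k .$$

For fixed $k-s=i$, the differences $\pi_{k+1}-\pi_{s-2}$ have sum at most $3(i+3)$. So these contributions to $\sum_k\Gamma_k/\Lambda_k$ total at most $C\sum_i(i+3)2^{-i/2}$. The terms with $y_j<-2$ are handled symmetrically.

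*Case $m\ge2$.* Apply Lemma 5.1 to $J_k$ with $R=2^k$ and $B=1$. By the Jensen inequality,

$$(\Gamma_k/\Lambda_k)^{2^{m-1}}\le C2^{-k}+C\sum_p\int_{-1}^1(\Gamma_k^{p,a}/\Lambda_k)^{2^{m-2}}da.$$

It suffices to bound the sum over $k$ of the integrand, uniformly in $(p,a)$. Let $k_1$ be the first index, if any, with $\Gamma_{k_1}^{p,a}>0$. Then $g_{j+1}^{p,a}(y_j')>-3\cdot2^{k_1}$ for some $j\in J_{k_1}$. All later slices therefore belong to $\mathcal A_{m-1}$ and are at least $-2^{k_1+2}$ at the origin. The induction hypothesis applies to them on the blocks $k\ge k_1+2$, and truncation can only decrease their increments. The two remaining blocks are covered by (5). $\square$

We can now prove Proposition 4.1. Let $\delta_i=\operatorname{dist}(z_i,K_{i+1})$, and let $\sigma_i$ be the support function of $K_i$. When $\delta_i>0$, subtract from $z_i$ its projection onto $K_{i+1}$ and normalize the result to have maximum norm $1$. This gives a vector $\nu_i$ with

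$$\langle\nu_i,z_i\rangle-\sigma_{i+1}(\nu_i)\ge\delta_i.$$

Divide these indices into $2n$ classes according to a coordinate of $\nu_i$ equal to $\pm1$. By symmetry, it suffices to treat the class where the last coordinate is $1$. Write $z_i=(y_i,t_i)\in\mathbb R^{n-1}\times\mathbb R$, and set

$$g_i(y)=\sup_{\xi\in[-1,1]^{n-1}}\big[\langle\xi,y\rangle-\sigma_i(\xi,1)\big].$$

These functions are nondecreasing in $i$. After the first index of the class, they belong to $\mathcal A_{n-1}$ and are bounded from below at $0$. For $i$ in the class,

$$g_i(y_i)+t_i\le0,\qquad g_{i+1}(y_i)+t_i\ge\delta_i,$$

so that $\delta_i\le(g_{i+1}-g_i)(y_i)$. Discard finitely many blocks, and shift $k$ by a constant to account for the change of norm. Lemma 5.2, with $m=n-1$ and $\Lambda_k$ a constant multiple of the denominator of $h_k$, gives the result. $\square$

### 5.2. Proof of Theorem 3.1

Let $x$ be an unbounded trajectory. We have to prove (3). The control $\epsilon$ never vanishes, since otherwise $x$ would eventually solve (HBF) and be bounded. Translate a minimizer of $\Phi$ to the origin. For large $k$, condition $(G_\ell)$ gives

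$$|\nabla U(y)|\le G_k:=2^k\ell_k\quad\text{for }|y|\le2^k,\qquad\text{where }\ell_k=2\ell(2^{k+1}).$$

**Infinite dimension.** As in Ref. 1, consider $h=\langle\dot x,x\rangle+\gamma|x|^2/2$. By convexity of $\Phi$,

$$\dot h\le|\dot x|^2+\epsilon|x||\nabla U(x)|.$$

Let $t_k$ be the first time at which $|x|=2^k$. Since $\dot x\in L^\infty\cap L^2$, integration yields, for large $k$,

$$(3\gamma/8)4^k-C2^k\le C+4^k\ell_k\int_{t_{k-1}}^{t_k}\epsilon(t)dt.$$

Hence $\sum1/\ell_k<\infty$, which is (3) with $\theta=1$.

From now on, $H=\mathbb R^n$. The proof has four steps.

**Step 1. Time averages.** Put $\mu=1/48$, $\tau=6/(\gamma\mu^2)$, $I_i=[i\tau,(i+1)\tau]$, and $\epsilon_i=\epsilon(i\tau)$. Fix a smooth function $\chi$ supported in $I_0$, with $0\le\chi\le2/\tau$ and $\int\chi=1$. Define

$$\chi_i(t)=\chi(t-i\tau),\qquad\kappa_i(t)=\int_0^t(\chi_i-\chi_{i+1}),\qquad\bar f_i=\int\chi_if.$$

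The function $\kappa_i\ge0$ is supported in $I_i\cup I_{i+1}$ and has integral $\tau$. Moreover, $\kappa_{i-1}+\kappa_i=1$ on $I_i$, and

$$\bar f_{i+1}-\bar f_i=\int\kappa_i\dot f. \tag{6}$$

We write $\bar U_i$ for the average of $U(x(\cdot))$. Introduce the bounded sequences

$$s_i=\Big(\tau\int_{I_i}|\dot x|^2\Big)^{1/2},\qquad\tilde s_i=\Big(\tau\int\kappa_i|\dot x|^2\Big)^{1/2}.$$

They satisfy

$$\int_{I_i}|\dot x|\le s_i,\qquad|\bar x_{i+1}-\bar x_i|\le\int\kappa_i|\dot x|\le\tilde s_i,\qquad s_i^2\le\tilde s_{i-1}^2+\tilde s_i^2. \tag{7}$$

Set

$$M_i=\sup_{j\ge i}\bar F_j,\qquad K_i=\{\Phi\le M_i\}.$$

The sets $K_i$ are closed, convex, and nested, and they contain $0$. By the Jensen inequality, $\bar x_i\in K_i$. Let $z_i$ attain the maximum

$$\delta_i=\max\{\operatorname{dist}(z,K_{i+1}):\ z\in K_i,\ |z-\bar x_i|\le2(s_i+\tilde s_i)\}.$$

Finally, let

$$J_k=\Big\{i:\ 2^{k-2}<\max_{t\le i\tau}|x(t)|\le2^{k-1}\Big\},\qquad\Lambda_k=\sum_{i\in J_k}\tilde s_i,\qquad i_k=\min J_k.$$

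We consider only large $k$. Since $\dot x$ is bounded and $x$ is not, the $J_k$ are blocks, $i_k\ge c2^k$, and $\Lambda_k\ge c2^k$ by (7). For $i\in J_k$, we have $|z_i|\le2^k$, and $|x|\le2^k$ on $I_i\cup I_{i+1}$. Again by (7), the polygon $(z_i)_{i\in J_k}$ has length at most $C\Lambda_k$. Proposition 4.1 thus gives

$$\sum_{i\in J_k}\delta_i\le Ch_k\Lambda_k,\qquad\sum_kh_k^N<\infty. \tag{8}$$

**Step 2. Energy released by $\Phi$.** In this step and the next, $i\in J_k$ and $G=G_k$.

**Claim 5.1.** We have $M_i-M_{i+1}\le6s_i^2/\tau^2+C(\epsilon_iG+s_i)\delta_i$.

**Proof.** Put $\Delta=M_i-M_{i+1}$. We may assume that $\Delta>6s_i^2/\tau^2$. Then $M_i=\bar F_i$ and $\int\chi_i|\dot x|^2\le\Delta/3$. Let $\Pi$ be the projection onto $K_{i+1}$, and put

$$d=|x-\Pi x|,\qquad\psi=(\Phi(x)-M_{i+1})_+,\qquad Y=\int\chi_i\psi.$$

Notice that $Y\ge\Delta-\frac12\int\chi_i|\dot x|^2\ge5\Delta/6$.

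We first show that

$$d\le\delta_i\max(1,\psi/\Delta)\quad\text{on }I_i. \tag{9}$$

If $\psi\le\Delta$, then $x\in K_i$ and (9) follows from the definition of $\delta_i$. Otherwise, the point $z=\Pi x+(\Delta/\psi)(x-\Pi x)$ belongs to $K_i$ by convexity. Since $d\le|x-\bar x_{i+1}|\le s_i+\tilde s_i$, it satisfies $|z-\bar x_i|\le2s_i+\tilde s_i$. Its distance to $K_{i+1}$ is $d\Delta/\psi$, which proves (9).

By (1), the oscillation of $F$ on $I_i$ is at most $\gamma s_i^2/\tau+\epsilon_iGs_i$. Therefore $\psi\le\Delta+\gamma s_i^2/\tau+\epsilon_iGs_i$ on $I_i$. Using (9) and $s_i^2/\Delta\le\tau^2/6$, we get

$$s_i\sup_{I_i}d\le C(s_i+\epsilon_iG)\delta_i. \tag{10}$$

The map $\mathrm{Id}-\Pi$ is nonexpansive, and $\langle\nabla\Phi(x),x-\Pi x\rangle\ge\psi$. Thus, almost everywhere on $I_i$,

$$\frac d{dt}\langle\dot x,x-\Pi x\rangle\le|\dot x|^2-\psi+(\gamma|\dot x|+\epsilon_iG)d.$$

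Multiply by $\chi_i$ and integrate by parts. In view of (9) and (10),

$$Y\le\Delta/3+\epsilon_iG\delta_i(1+Y/\Delta)+C(s_i+\epsilon_iG)\delta_i.$$

Since $\Delta\le6Y/5$, this implies $3Y/5\le C(s_i+\epsilon_iG)\delta_iY/\Delta$, and the claim follows. $\square$

**Step 3. Energy stored in $U$.** Define

$$W_i=\bar U_i-(M_i-\bar F_i)/\epsilon_i.$$

Since $F\le E$ and $E$ is nonincreasing, $M_i\le\bar E_i\le\bar F_i+\epsilon_i\bar U_i$. Hence $W_i\ge0$. Put

$$w_i=(W_{i+1}-W_i)/G,\qquad a_i=\tau\epsilon_iG/\gamma,\qquad\varphi_i(s)=s^2/(s+a_i).$$

We keep the same $G$ in these formulas for the indices just outside $J_k$. From $\epsilon_{i+1}\le\epsilon_i$, (1), and (6),

$$\begin{aligned}\epsilon_i(W_{i+1}-W_i)&\le M_i-M_{i+1}+\epsilon_i(\bar U_{i+1}-\bar U_i)+\bar F_{i+1}-\bar F_i\\&\le M_i-M_{i+1}-\gamma\tilde s_i^2/\tau+(\epsilon_i-\epsilon_{i+2})G\tilde s_i.\end{aligned} \tag{11}$$

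By Claim 5.1 and the choice of $\tau$, it follows that

$$a_iw_i\le\mu^2s_i^2-\tilde s_i^2+C(a_i+s_i)\delta_i+(a_i-a_{i+2})\tilde s_i. \tag{12}$$

We also have

$$w_i\le\tilde s_i. \tag{13}$$

Indeed, if $M_i=M_{i+1}$, this follows from (11). Otherwise $W_i=\bar U_i$, so that $W_{i+1}-W_i\le\bar U_{i+1}-\bar U_i\le G\tilde s_i$.

Let $b=\tilde s_i/4+\mu s_i$. Then $b\tilde s_i\le\tilde s_i^2/2+\mu^2s_i^2$. Add $b$ times (13) to (12), and divide by $a_i+b$, which is at least $\mu(a_i+s_i)$ and at least $\tilde s_i/4$. The result is

$$w_i\le2\mu\varphi_i(s_i)-\frac{\tilde s_i^2}{2(a_i+b)}+C\delta_i+4(a_i-a_{i+2}).$$

If $\tilde s_i\ge\mu s_i$, then $a_i+b\le2(a_i+\tilde s_i)$. If not, then $\varphi_i(\tilde s_i)\le\mu\varphi_i(s_i)$. In both cases,

$$w_i\le3\mu\varphi_i(s_i)-\tfrac14\varphi_i(\tilde s_i)+C\delta_i+4(a_i-a_{i+2}). \tag{14}$$

The function $\varphi_i$ is increasing, $\varphi_i(s)/s^2$ is decreasing, and $\varphi_i-\varphi_{i-1}\le a_{i-1}-a_i$. So (7) gives

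$$\varphi_i(s_i)\le\varphi_{i-1}(\tilde s_{i-1})+\varphi_i(\tilde s_i)+a_{i-1}-a_i.$$

By (H3), $t\epsilon(t)$ is bounded, whence $a_{i_k-1}\le C2^{-k}G_k=C\ell_k$. Also $\varphi_{i_k-1}(\tilde s_{i_k-1})\le C$. Summing (14) over $J_k$, and using $6\mu=1/8$ and (8), we find

$$\frac{W_{i_{k+1}}-W_{i_k}}{G_k}\le-\frac18\sum_{i\in J_k}\varphi_i(\tilde s_i)+Ch_k\Lambda_k+C\ell_k. \tag{15}$$

**Step 4. Summation over the scales.** Put

$$\rho_k=(\tau/\gamma)\sum_{i\in J_k}\epsilon_i,\qquad A_k=\sum_{i\in J_k}a_i=2^k\ell_k\rho_k.$$

By (H3), $\sum\rho_k<\infty$. The Cauchy–Schwarz inequality and $\Lambda_k\ge c2^k$ give

$$\sum_{i\in J_k}\varphi_i(\tilde s_i)\ge\frac{\Lambda_k^2}{\Lambda_k+A_k}\ge\frac{c\,2^k}{1+\ell_k\rho_k}.$$

For large $k$, the second term on the right of (15) satisfies

$$Ch_k\Lambda_k\le\frac{\Lambda_k^2}{16(\Lambda_k+A_k)}+C'h_k^2A_k.$$

This follows from $h_k\to0$ when $\Lambda_k\ge A_k$, and from the Young inequality when $\Lambda_k<A_k$. Hence, for $k$ at least some $k_0$,

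$$\frac{c\,4^k\ell_k}{1+\ell_k\rho_k}\le W_{i_k}-W_{i_{k+1}}+C\ell_k^2(4^kh_k^2\rho_k+2^k).$$

Sum from $k_0$ to $k$, keeping only the last term on the left. Since $W\ge0$ and $(\ell_k)$ is nondecreasing,

$$1\le C\ell_k(1+\ell_k\rho_k)\Big(2^{-k}+\sum_{j=k_0}^k4^{j-k}h_j^2\rho_j\Big). \tag{16}$$

Define

$$\hat h_k=2^{-k/4}+\sum_{j=k_0}^k2^{(j-k)/2}h_j,\qquad\hat\rho_k=2^{-k/2}+\sum_{j=k_0}^k2^{j-k}\rho_j.$$

Then $\sum\hat h_k^N<\infty$ and $\sum\hat\rho_k<\infty$, and (16) implies

$$1\le C\,\ell_k\hat\rho_k(1+\ell_k\hat\rho_k)\hat h_k^2.$$

As $\hat h_k\to0$, we have $\ell_k\hat\rho_k\to\infty$. Therefore $1/\ell_k\le C\hat\rho_k\hat h_k$. Since $\theta=N(1-\theta)$, the Hölder inequality yields

$$\sum_k\ell_k^{-\theta}\le C\Big(\sum_k\hat\rho_k\Big)^\theta\Big(\sum_k\hat h_k^N\Big)^{1-\theta}<\infty.$$

This is (3). Under (2), every trajectory is thus bounded, and it converges weakly by Proposition 2.1(ii). $\square$

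### 5.3. Proof of Proposition 4.2

For $d=1$, take the single point $x_1=0$, with $\nu_1=\delta_1=1$.

Suppose that the sequences are given in $\mathbb R^d$. Let $e_d$ be the last basis vector and put $D=2B^2+1$. We place $P^3$ small copies of the configuration along $P^2$ parallel parabolas. For integers $1\le a\le P^2$ and $1\le b\le P$, put $t=b/P$ and

$$x_{a,b,j}=\big(t,\ P^{-2}x_j-D(t^2+aP^{-2})e_d\big),\qquad\nu_{a,b,j}=(2Dt,\nu_j),\qquad\delta_{a,b,j}=P^{-2}\delta_j.$$

Order the triples $(a,b,j)$ lexicographically. Property (a) holds in $\mathbb R^{d+1}$ with a constant depending only on $B$. A direct computation gives

$$P^2\langle\nu_{a,b,j},\,x_{a',b',i}-x_{a,b,j}\rangle=\langle\nu_j,x_i-x_j\rangle-D\big[(b'-b)^2+a'-a\big].$$

Within one copy, the bracket vanishes and (b) is inherited. For a later copy, the bracket is at least $1$, so the right side is at most $2B^2-D=-1\le-\delta_j$. This proves (b).

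The total length inside the copies is at most $P^3\cdot P^{-2}\cdot BP=BP^2$. There are at most $P^3$ jumps of length $O(1/P)$ between copies with the same $a$, and at most $P^2$ jumps of length $O(1)$ when $a$ changes. The implied constants depend only on $B$. Finally, $\sum\delta_{a,b,j}=P^2/q$. This is (c) with $P^2$ in place of $P$. $\square$

### 5.4. Proof of Theorem 3.2

Assume (3). In this section, $\ell_k=\ell(2^k)$ and $G_k=2^k\ell_k$ for $k\ge0$. Write $H=H'\times\mathbb R$, with points $(y,r)$. We first choose the trajectory, $\Phi$, and $\epsilon$. We then show that the force required by (S) derives from a potential that is bounded from below.

**Step 1. A path in $H'$.** We construct bounded sequences $p_j,\nu_j\in H'$ and $\delta_j>0$, indexed by $j\ge0$, blocks $(J_k)_{k\ge0}$ covering these indices, and integers $q_k\geq1$, such that

$$\langle\nu_j,p_i-p_j\rangle\le-\delta_j\quad\text{for }i>j, \tag{17}$$

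$$\sum_{j\in J_k}|p_{j+1}-p_j|\le C,\qquad\sum_{j\in J_k}\delta_j=1/q_k,\qquad\sum_kq_k/\ell_k<\infty. \tag{18}$$

If $\dim H=\infty$, take an orthonormal sequence $p_j=\nu_j$, with $\delta_j=q_k=1$ and $J_k=\{k\}$.

If $H'=\mathbb R^d$ with $d=n-1$, put $q_k=\lceil\ell_k^{\theta/N}\rceil$ and $c_k=q_k^{-N}$. Then $c_k\le\ell_k^{-\theta}$ and $q_k/\ell_k\le2\ell_k^{-\theta}$, so both sequences are summable. For the $k$th block, take the configuration of Proposition 4.2 with $q=q_k$, for which $P=1/c_k$. Multiply its points and its numbers $\delta_j$ by $c_k$, keep its vectors $\nu_j$, and translate the points by $Z_ke_d$, where

$$Z_k=(B^2+1)\sum_{i\ge k}(c_i+c_{i+1}).$$

Then (18) holds, and so does (17) within each block. If $j\in J_k$ and $i\in J_{k'}$ with $k'>k$, then

$$\langle\nu_j,p_i-p_j\rangle\le B^2(c_k+c_{k'})-(Z_k-Z_{k'})\le-c_k\le-\delta_j.$$

This completes the proof of (17).

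**Step 2. The potential $\Phi$.** Define an increasing sequence $(r_j)$ by requiring that $r_{\min J_k}=2^k$ and that, on each block, $r_{j+1}-r_j$ be proportional to $|p_{j+1}-p_j|$. The latter is nonzero by (17). Put $X_j=r_j(p_j,1)$. By (18), there is a constant $C_1$ such that

$$|X_{j+1}-X_j|\le C_1(r_{j+1}-r_j). \tag{19}$$

The linear forms

$$\lambda_j(y,r)=\langle\nu_j,y\rangle-r\big(\langle\nu_j,p_j\rangle-\delta_j\big)$$

have bounded norms. They satisfy $\lambda_j(X_j)=r_j\delta_j$, and $\lambda_j(X_i)\le0$ for $i>j$.

Fix a smooth convex function $\vartheta$ that vanishes on $(-\infty,0]$, has bounded derivatives of every positive order, and satisfies $\vartheta(1)=1$. Put

$$\psi_j=r_j\delta_j\,\vartheta\big(\lambda_j/(r_j\delta_j)\big).$$

Then $\psi_j$ is convex and nonnegative, $|\nabla\psi_j|\le C$, and $\psi_j(X_j)=r_j\delta_j$. Both $\psi_j$ and its gradient vanish at $0$ and on the convex hull of $\{X_i:i>j\}$.

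Write $k(j)$ for the index of the block containing $j$, and set

$$b_0=1,\qquad b_{k+1}=G_k/(2\gamma C_1^2q_k).$$

Notice that $b_k\le CG_k$. Given a decreasing summable sequence $\epsilon_j>0$, define

$$\Phi=\sum_j\epsilon_jG_{k(j)}\psi_j,\qquad v_j=\epsilon_jb_{k(j)},\qquad T_j=(r_{j+1}-r_j)/v_j.$$

Choose the $\epsilon_j$ successively, each small enough, so that $(v_j)$ is decreasing and

$$T_j\ge3,\qquad G_{k(j)}v_j\le2^{-j},\qquad2^{k(j)}\sum_{i>j}\epsilon_iG_{k(i)}\le2^{-j}\epsilon_j. \tag{20}$$

We also require the derivatives of orders $1,\dots,j$ of the $j$th term of $\Phi$ to be bounded by $2^{-j}$. Then $\Phi$ is convex and $\mathcal C^\infty$, its gradient is globally Lipschitz continuous, and $0\in\operatorname{argmin}\Phi$.

**Step 3. The trajectory and the control.** Let $t_0=0$ and $t_{j+1}=t_j+T_j$. Let $X(t)$ be the piecewise affine path with $X(t_j)=X_j$. Fix a smooth probability density $\chi$ supported in $[0,1]$, and put

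$$x(t)=\int\chi(s)X(t+s)\,ds.$$

The last coordinate $r(t)$ of $x(t)$ has positive derivative and tends to $+\infty$. By (19), $|\dot x|\le C_1\dot r$.

Let $\epsilon$ be a smooth nonincreasing function equal to $\epsilon_0$ on $[0,t_1]$ and to $\epsilon_j$ on $[t_j+1,t_{j+1}]$. By (18),

$$\int_0^{+\infty}\epsilon\le\sum_j\epsilon_j+\sum_k2^k/b_k\le C+C\sum_kq_k/\ell_k<\infty,$$

so (H3) holds. The path $x$ solves (S) as soon as $\nabla U(x(t))$ equals

$$f(t):=-\big[\ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))\big]/\epsilon(t).$$

Let $j\in J_k$ and $t\in[t_j,t_{j+1}]$. Then $x(t)$ lies in the convex hull of $X_j,X_{j+1},X_{j+2}$, where $\nabla\psi_i=0$ for $i<j$. Moreover, $|\dot x|+|\ddot x|\le Cv_j$ and $\epsilon(t)\ge\epsilon_j$. By (20),

$$|f(t)|\le CG_k\le Cr(t)\,\ell(r(t)). \tag{21}$$

**Claim 5.2.** The function $u(t)=\int_0^t\langle f,\dot x\rangle$ is bounded from below.

**Proof.** Let $j\in J_k$. On the two unit intervals at the ends of $[t_j,t_{j+1}]$, the variation of $u$ is at most $CG_kv_j\le C2^{-j}$.

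On $[t_j+1,t_{j+1}-1]$, the point $x(t)$ moves with constant velocity along $[X_j,X_{j+1}]$. It starts within $Cv_j$ of $X_j$ and ends within $Cv_j$ of $X_{j+1}$. On this interval,

$$\dot u=-\frac{\gamma|\dot x|^2}{\epsilon_j}-G_k\frac d{dt}\psi_j(x)-\frac1{\epsilon_j}\sum_{i>j}\epsilon_iG_{k(i)}\frac d{dt}\psi_i(x).$$

We estimate the three terms in turn.

- The first is negative, and its integral is at least $-\gamma C_1^2b_k(r_{j+1}-r_j)$.
- The second is nonnegative, because $\lambda_j$ decreases along the segment. Its integral is at least $G_kr_j\delta_j-C2^{-j}$.
- The absolute value of the third has integral at most $C2^{-j}$, by (19) and (20).

Consequently, for $t\in[t_j,t_{j+1}]$ with $j\in J_k$,

$$u(t)\ge-C+\sum_{m<k}2^mG_m/q_m-\gamma C_1^2\sum_{m\le k}2^mb_m=-C-\gamma C_1^2.$$

The last equality is the definition of $b_{m+1}$: the energy stored during each block pays for the friction in the next one. $\square$

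**Step 4. The potential $U$.** Use $r$ as a parameter along the trajectory, and write

$$x=(\eta(r),r),\qquad f=(f_1(r),f_2(r))\in H'\times\mathbb R,\qquad u=u(r).$$

Then $|\eta'|\le C_1$ and $u'=\langle f_1,\eta'\rangle+f_2$. Extend $\eta,f_1,u$ smoothly from $[r(0),+\infty)$ to $\mathbb R$ so that they vanish for $r\le0$. Choose a smooth function $\alpha>0$ on $\mathbb R$ with

$$|\alpha'|\le1,\qquad\alpha\,(|f_1|+|f_1'|)\le1.$$

This is possible because every positive continuous function on $\mathbb R$ has a positive smooth $1$-Lipschitz minorant. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,+\infty)$. Define

$$U(y,r)=u(r)+\langle f_1(r),y-\eta(r)\rangle\ \zeta\big(|y-\eta(r)|^2/\alpha(r)^2\big).$$

This function is $\mathcal C^\infty$, and its second derivative is bounded on bounded sets. Since $U\ge u-1$, it is bounded from below by Claim 5.2. So (H2) holds. On the trajectory,

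$$\nabla U=(f_1,\ u'-\langle f_1,\eta'\rangle)=f,$$

and therefore $x$ solves (S).

The second term of $U$ is supported where $|y-\eta(r)|\le\alpha(r)$. Differentiating, and using the bounds on $\alpha$ and $\eta'$ together with (21), we obtain

$$|\nabla U(y,r)|\le|u'(r)|+C|f_1(r)|+1\le C_2(1+|r|)\,\ell(|r|)$$

for some constant $C_2$. Replacing $(U,\epsilon)$ by $(U/C_2,\,C_2\epsilon)$ leaves (S) unchanged and gives $(G_\ell)$. Since $|x(t)|\ge r(t)\to+\infty$, the proof is complete. $\square$
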